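# Homogeneous Mixtures on Several Trees: Conversion, Separation, and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow mixture is compact on every tree over its variables, whereas a deep mixture, such as a hidden Markov model, is usually tied to its own tree. We prove a sharp converse. For every $t$ there are $t$ explicit orders of the $d$ variables such that any homogeneous mixture with a polynomial-size hidden Markov model in each of them has rank $\exp(\tilde O(d^{1/t}))$ across all $2^d$ bipartitions. At that size, it can be converted *exactly* into a hierarchical tensor format on any tree, and *approximated* in total variation by a shallow mixture with real weights. No choice of $t$ trees achieves an exponent below $1/t$. Consequently, $\Theta(\log d/\log\log d)$ trees are necessary and sufficient to force a quasi-polynomial shallow approximation, and $\lceil\log d\rceil$ fixed matricizations control all the others up to a quasi-polynomial. The main tool is a concentration inequality for ranks that holds simultaneously for all tensors in a linear space.

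## 1 Introduction

Many tractable density estimators are large mixtures of product densities whose weights are stored along a tree. Jaini, Poupart and Yu [12] placed hidden Markov models (HMM), tensorial mixture models (TMM) [18], latent tree models (LTM) and hierarchical tensor formats (HTF) in this common framework. Extending [5], they showed that generic deep models need exponentially many components once they are written as shallow mixtures. Their proof reshapes the weight tensor into a matrix, along a bipartition chosen to cut across the tree, and bounds the rank of this matrix.

This leaves open what shallow mixtures *are* from the point of view of the deep classes. A shallow mixture is compact on every tree. If a mixture is compact on several trees, must it be shallow, and how many trees does it take? A closely related question concerns the method: when a mixture is far from every small shallow model, must some matricization reveal this, and which one?

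Our first contribution is a conversion theorem: low rank on a few *fixed* sets of variables forces low rank on *every* set. For example, let the variables be the pixels of a $\sqrt d\times\sqrt d$ image. An HMM with a constant number of states that scans the image by rows can have rank $2^{\Omega(d)}$ across some bipartition. If the same density also has a small HMM that scans by columns, then every bipartition has rank $\exp(\tilde O(\sqrt d))$. With $t$ scanning orders, $\sqrt d$ becomes $d^{1/t}$. The orders are chosen first, and the density may depend on them arbitrarily.

Our second contribution is a matching separation. For any $t$ binary trees, some density is an LTM with binary hidden variables on all of them and still has rank $\exp(\Omega(d^{1/t}/t))$.

Our third contribution carries the conversion theorem to depth one. We show that the same law $\exp(\tilde\Theta(d^{1/t}))$ governs approximation in total variation by shallow mixtures with real weights. Negative weights cannot be avoided here.

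We fix notation in §2. The three results appear in §3, §4 and §5, and §6 concludes. Proofs are in Appendices A and B.

## 2 Homogeneous Mixtures and Their Matricizations

Let $d,k\ge2$. Logarithms are to base 2, and $\tilde O$, $\tilde\Theta$ hide powers of $\log d$. Following [12], a homogeneous mixture is a density

$$f(\mathbf x)=\sum_{j_1,\dots,j_d\in[k]}\mathcal W_{j_1,\dots,j_d}\prod_{i=1}^d f^i_{j_i}(x_i),$$

where $f^i_1,\dots,f^i_k$ are linearly independent densities and the *density tensor* $\mathcal W$ is nonnegative and sums to 1. We measure error by the entrywise norm $\|\mathcal W-\mathcal Z\|_1$. This bounds the $L_1$ distance between the corresponding functions, with equality for discrete variables and indicator bases.

**Cuts.** For any tensor $T$ and $S\subseteq[d]$, the matricization $T_S$ has the modes in $S$ as rows and the other modes as columns. We call $S$ a *cut* and write $\rho_T(S)=\operatorname{rank}T_S$.

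**Deep models.** Consider a rooted binary tree with leaves $[d]$. A tensor has an HTF of *width* $r$ on this tree, with real coefficients, exactly when $\rho_T(S)\le r$ for the leaf set $S$ of every node [8]. Such an HTF has size $O(dr^3+drk)$. An LTM whose hidden variables take at most $r$ values has width at most $r$. HMMs correspond to trees whose nodes are the prefixes of an order, and TMMs to balanced trees.

**Shallow models.** A *signed shallow mixture* of size $R$ is a real linear combination of $R$ rank-one density tensors. When the combination is convex, it is a latent class model (LCM).

## 3 Compact Representation on Several Trees

Call partitions $\mathcal Q_1,\dots,\mathcal Q_t$ of $[d]$ *separating* if any two variables lie in different classes of at least one of them. Our main result is the following.

**Theorem 3.1.** *Let $\mathcal Q_1,\dots,\mathcal Q_t$ be separating partitions of $[d]$, each with at most $q$ classes, and let $r\ge2$. If a nonzero tensor $\mathcal W\in(\mathbb R^k)^{\otimes d}$ satisfies $\rho_{\mathcal W}(Y)\le r$ for every class $Y$ of every $\mathcal Q_j$, then*

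$$\max_{S\subseteq[d]}\ \log\rho_{\mathcal W}(S)\ \le\ C\,q\,t^3\log^2(rd)\log^3(dk), \tag{1}$$

*where $C$ is an absolute constant.*

To apply the theorem, put $q=\lceil d^{1/t}\rceil$ and label the variables by distinct $t$-digit numbers in base $q$. The $j$-th *digit order* sorts the variables by their $j$-th digit, with ties broken arbitrarily.

**Corollary 3.2.** *Let $t\le\lceil\log d\rceil$ and $r,k\le\operatorname{poly}(d)$. Suppose that, in each of the $t$ digit orders, $\mathcal W$ is represented by an HMM or a TMM with at most $r$ hidden states. Then $\mathcal W$ has an HTF of size $\exp(\tilde O(d^{1/t}))$ on every binary tree.*

The case $q=2$ deserves separate mention. Define the $j$-th *bit cut* as the set of variables whose $j$-th binary digit is 1. The lowest bit gives the even–odd matricization used in [5]. By Theorem 3.1, if the $\lceil\log d\rceil$ bit cuts have quasi-polynomial rank, then so do all cuts.

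To our knowledge, Theorem 3.1 is the first bound of its kind. Earlier conversion results [3; 22] start from a single tree. The rank inequalities of [4; 21] bound $\log\rho(S)$ by $\log r$ times the size of a Boolean formula that builds $S$ from the given classes. By counting, that size is $\Omega(d/\log d)$ for most $S$.

The closest earlier idea is Razborov's theorem that submodular complexity measures of Boolean functions grow at most linearly in the number of input bits [16]. It gives an analogue of the bit-cut statement for mutual information, which is submodular. We borrow its strategy of refining a random cut one step at a time. However, $\log\rho$ is not submodular [4], and mutual information gives no upper bound on rank.

Three lemmas take the place of submodularity. Refining the cut inside a class $Y$ affects only an $r$-dimensional space $V$ of tensors on $Y$.

1. Lemma B.1 shows that the rank of the whole tensor grows little, provided the rank of *every* member of $V$ grows little.
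2. Lemma B.2 establishes this proviso with high probability. No union bound over $V$ is available, since the relevant members depend on the random cut. A polynomial argument replaces it, at the cost of a factor $r$ in the failure probability.
3. The accumulated error grows like the square root of the number of variables. Lemma B.3 lets us first discard all but roughly $\log\rho(S)$ of them.

## 4 Separation

The exponent $1/t$ cannot be improved by choosing better trees.

**Theorem 4.1.** *Fix any $t$ rooted binary trees with leaves $[d]$, and let $k=r\ge2$ and $q=\lfloor(d/2)^{1/t}\rfloor$. There are a density tensor $\mathcal W$, a cut $S$ and an integer $p\ge q/(4t)$ such that:*

1. *$\mathcal W$ is an LTM with $r$ hidden states on each of the $t$ trees;*
2. *$\rho_{\mathcal W}(S)=r^p$;*
3. *every signed shallow mixture $\mathcal Z$ of size $R$ has $\|\mathcal W-\mathcal Z\|_1\ge1-R/r^p$.*

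In particular, an HTF for $\mathcal W$ on a tree containing $S$ needs width $r^p$. When $t=o(\log d/\log\log d)$, this exceeds every quasi-polynomial in $d$. When $t=\lceil\log d/\log\log d\rceil$, Corollary 3.2 gives quasi-polynomial size on all trees.

For $t=1$, Theorem 4.1 is the familiar exponential separation. It shows that this separation fades gradually as more trees are imposed.

## 5 Approximate Representation

Matricization ranks are lower bounds on the size of a shallow representation. Once a small error is allowed, they also give upper bounds.

**Theorem 5.1.** *Let $\mathcal W$ be a density tensor with $\rho_{\mathcal W}(S)\le N$ for all $S$, and let $0<\epsilon\le1/2$. Then some signed shallow mixture $\mathcal Z$ of size $(N/\epsilon)^{O(\log^2(dk))}$ satisfies $\|\mathcal W-\mathcal Z\|_1\le\epsilon$.*

Combining this with Theorems 3.1 and 4.1 answers the first question of §1.

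**Corollary 5.2.** *Under the assumptions of Corollary 3.2, and for $1/\operatorname{poly}(d)\le\epsilon\le1/2$, the tensor $\mathcal W$ is within $\ell_1$ distance $\epsilon$ of a signed shallow mixture of size $\exp(\tilde O(d^{1/t}))$. For any choice of $t$ trees, the worst-case size is $\exp(\Omega(d^{1/t}/t))$.*

The second question is answered as well. Let $k\le\operatorname{poly}(d)$. If a mixture has no signed shallow approximation of quasi-polynomial size, then one of the $\lceil\log d\rceil$ bit cuts has more than quasi-polynomial rank.

The $\ell_\infty$ bound of [12, Theorem 5.1] applies to every density tensor, but it acquires a factor $k^d$ when transferred to $\ell_1$. We avoid this factor by covering $\mathcal W$ with a few product distributions and working in the weighted $\ell_2$ norms that they define.

**Negative weights.** Corollary 5.2 is false for LCMs. The uniform distribution on binary strings of even parity is a four-state HMM in every order. A product distribution with means $p_i$ has parity bias $\prod_i|1-2p_i|\le\prod_i\max(p_i,1-p_i)$. So it either gives mass at least $1/4$ to the odd strings or has an atom of mass above $1/2$. For an LCM of size $R$, the odd strings together with these atoms have mass at least $1/4$, while their true mass is at most $R2^{1-d}$.

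## 6 Conclusion

A mixture that is compact on $t$ suitable trees has size $\exp(\tilde O(d^{1/t}))$ on all trees and is close to a signed shallow mixture of that size. The exponent is optimal. The gap between deep and shallow mixtures therefore closes, up to a quasi-polynomial, at $\Theta(\log d/\log\log d)$ trees.

Our hypothesis is exact representation on the given trees, and the converted HTF may have negative coefficients. We leave open whether either restriction can be removed. We have not optimized the logarithmic factors.

# Supplementary Material

## A Tensor Background

We have $\rho_T(S)=\rho_T(S^c)$. Applying a linear map to modes on one side of a cut does not increase the rank across that cut. In particular, applying linear maps to individual modes increases no $\rho_T(S)$. A mode mapped to $\mathbb R$ is simply removed.

The following inequality appears in [4]. We include its short proof.

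**Lemma A.1.** *Each of $\rho_T(S\cap S')$, $\rho_T(S\cup S')$ and $\rho_T(S\setminus S')$ is at most $\rho_T(S)\rho_T(S')$. Hence $\rho_T(S\triangle S')\le\rho_T(S)^2\rho_T(S')^2$.*

*Proof.* Choose $\rho_T(S)$ columns that span the column space of $T_S$. Reshape each into a matrix with row modes $S\cap S'$ and column modes $S\setminus S'$. These are submatrices of $T_{S'}$, so each has rank at most $\rho_T(S')$. Every column of $T_{S\cap S'}$ lies in the sum of their column spaces. This proves the bound for the intersection. The bounds for union and difference follow by taking complements, and $S\triangle S'$ is a union of two differences. □

## B Proofs

### B.1 Three lemmas on rank

The first lemma says that a short sum of Kronecker products can be rewritten with little cancellation in rank.

**Lemma B.1.** *Let $M=\sum_{l=1}^rA_l\otimes B_l$ be a sum of Kronecker products of matrices, and let $V=\operatorname{span}\{B_l\}$. There is a basis $\{B'_l\}$ of $V$ such that the expansion $M=\sum_lA'_l\otimes B'_l$ satisfies*

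$$\sum_l\operatorname{rank}(A'_l)\operatorname{rank}(B'_l)\le r^3\operatorname{rank}(M).$$

*Proof.* Choose $B'_l$ to have the least rank, say $b_l$, among the members of $V$ outside $\operatorname{span}\{B'_1,\dots,B'_{l-1}\}$. Fix $l$. Every combination $\sum_jc_jB'_j$ with $c_l\ne0$ then has rank at least $b_l$.

For vectors $u,v$, put $A(u,v)=\sum_j(u^\top B'_jv)A'_j$. We construct pairs $(u_s,v_s)$ for $s=1,\dots,\lceil b_l/r\rceil$. At step $s$, let

$$P_s=\{u:\ u^\top B'_jv_{s'}=0\text{ for all }j\text{ and all }s'<s\}.$$

This space has codimension at most $r(s-1)<b_l$.

The vectors $(u^\top B'_jv)_j$, with $u\in P_s$ and $v$ arbitrary, contain the unit vector $e_l$ in their span. Otherwise some $c$ with $c_l\ne0$ would be orthogonal to all of them. Then $P_s$ would lie in the left kernel of $\sum_jc_jB'_j$, making its rank less than $b_l$.

It follows that $A'_l$ is a combination of at most $r$ matrices $A(u,v)$ with $u\in P_s$. One of them has rank at least $\operatorname{rank}(A'_l)/r$, and we let $(u_s,v_s)$ be its pair.

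The block matrix $(A(u_s,v_{s'}))_{s,s'}$ is obtained by multiplying $M$ on the left and on the right. Its blocks vanish for $s'<s$, so its rank is at least the sum of the ranks of its diagonal blocks. Thus $\operatorname{rank}(M)\ge(b_l/r)\operatorname{rank}(A'_l)/r$. Summing over $l$ finishes the proof. □

The second lemma is a concentration inequality for subspaces indexed by the cube.

**Lemma B.2.** *Let $b\ge1$ and $\Delta\ge0$. For $I\subseteq[b]$, let $U_I$ and $U'_I$ be subspaces of a real vector space of dimension at most $r$. Suppose that $U_I\subseteq U'_J$ whenever $|I\triangle J|\le\Delta$. Then, for uniformly random $I$,*

$$\Pr\big[U_I\not\subseteq U'_{[b]\setminus I}\big]\le2r\,e^{-\Delta^2/(2b)}.$$

*Proof.* We may assume $\Delta<b$. Write $\bar I=[b]\setminus I$, and call $I$ *bad* if $U_I\not\subseteq U'_{\bar I}$. For bad $I$, choose $u_I\in U_I$ and a linear functional $\varphi_{\bar I}$ that vanishes on $U'_{\bar I}$ but not at $u_I$. For other $I$, set both to zero. The matrix $M(I,J)=\varphi_J(u_I)$ has rank at most $r$ and vanishes when $|I\triangle J|\le\Delta$.

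Define a second matrix by $N(I,J)=\nu(|I\triangle J|)$, where

$$\nu(x)=\big(1+(-1)^{b-x}\big)\prod_{\substack{\Delta<j<b\\ j\equiv b\ (\mathrm{mod}\ 2)}}(x-j).$$

Then $\nu(b)\ne0$, and $\nu$ vanishes at every integer strictly between $\Delta$ and $b$. Hence the entrywise product $M\circ N$ is nonzero exactly at the positions $(I,\bar I)$ with $I$ bad. Its rank is the number of bad sets.

The matrix $N$ is a convolution on $\mathbb Z_2^b$, so its rank is the number of nonzero Fourier coefficients of $I\mapsto\nu(|I|)$. The product over $j$ has degree at most $(b-\Delta)/2$, and multiplication by parity only permutes Fourier coefficients. By Hoeffding's inequality,

$$\operatorname{rank}N\le2\sum_{i\le(b-\Delta)/2}\binom bi\le2^{b+1}e^{-\Delta^2/(2b)}.$$

Now use $\operatorname{rank}(M\circ N)\le\operatorname{rank}(M)\operatorname{rank}(N)$. □

The third lemma is a linear form of the Sauer–Shelah lemma. Say that a subspace $V\subseteq(\mathbb R^k)^{\otimes p}$ *shatters* $J\subseteq[p]$ if there are linear maps $\mathbb R^k\to\mathbb R^2$ on the modes in $J$, and $\mathbb R^k\to\mathbb R$ on the other modes, whose tensor product maps $V$ onto $(\mathbb R^2)^{\otimes J}$.

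**Lemma B.3.** *If $w\ge1$ and $V$ shatters no set of size $w$, then $\dim V\le(1+p(k-1))^{w-1}$.*

*Proof.* We induct on $p$. The cases $p=0$ and $V=0$ are clear.

Choose a functional $\lambda_1$ on the first mode that maximizes $\dim\lambda_1V$. If $v\in V$ and $\lambda_1v=0$, then $\lambda v\in\lambda_1V$ for every functional $\lambda$ on that mode. Otherwise $(\lambda_1+\eta\lambda)V$ would have larger dimension for small $\eta\ne0$.

Extend $\lambda_1$ to a basis $\lambda_1,\dots,\lambda_k$, and let

$$V_a=\{\lambda_av:\ v\in V,\ \lambda_1v=\dots=\lambda_{a-1}v=0\}.$$

Then $\dim V=\sum_a\dim V_a$, and $V_a\subseteq V_1$ for all $a$.

Any set shattered by $V_1$ is shattered by $V$. Suppose that $V_a$ shatters $J$ for some $a\ge2$. Apply the same maps to $V$, together with $(\lambda_1,\lambda_a)$ on the first mode. The image contains $0\oplus(\mathbb R^2)^{\otimes J}$. It also projects onto the first summand, because $V_1\supseteq V_a$. So $V$ shatters $J\cup\{1\}$.

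Hence $V_1$ shatters no set of size $w$, and the other $V_a$ shatter no set of size $w-1$. If $w=1$, those $V_a$ are zero, since every nonzero space shatters $\emptyset$, and so $\dim V\le1$. If $w\ge2$, put $x=1+(p-1)(k-1)$. Then

$$\dim V\le x^{w-1}+(k-1)x^{w-2}\le(x+k-1)^{w-1}.\qquad\square$$

### B.2 Proof of Theorem 3.1

We first treat binary tensors, with a bound that grows like the square root of their order.

**Proposition B.4.** *Let $0\ne T\in(\mathbb R^2)^{\otimes n}$ have rank at most $r$ on every class of $t$ separating partitions of $[n]$, each with at most $q$ classes, where $r\ge2$. Put $h=t\lceil\log r\rceil$ and $\ell=\ln(2rn(n+1))$. Then, for an absolute constant $C_0$ and every $S$,*

$$\log\rho_T(S)\le C_0\,t\sqrt{qh\ell\,(n+qh)}.$$

*Proof.* For a partition $\mathcal P$ of $[n]$, whose classes we call *atoms*, define $E(\mathcal P)=\mathbb E\log\rho_T(g)$, where $g$ is a uniformly random union of atoms.

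Start from the trivial partition, for which $E=0$. Refine it by the classes of $\mathcal Q_1$ one at a time, then by those of $\mathcal Q_2$, and so on. The process ends with the partition into singletons. We claim that when a class $Y$ refines $\mathcal P$ to $\mathcal P'$,

$$E(\mathcal P')\le E(\mathcal P)+h\Delta+4\log r+2,\qquad\text{where }\Delta=\sqrt{2\ell\,(2|Y|/h+1)}. \tag{2}$$

**Coupling the two cuts.** Let $g$ be a random union of atoms of $\mathcal P$. Independently, let $z$ be a random union of the atoms of $\mathcal P'$ that lie in $Y$. Then $g\triangle z$ is a uniformly random union of atoms of $\mathcal P'$. The set $G=g\cap Y$ is a uniformly random union of the atoms of $\mathcal P'$ in $Y$, and it is independent of $z$.

Let $V$ be the column space of $T_Y$, viewed as a space of tensors with modes $Y$. It has dimension at most $r$. Each atom $a\subseteq Y$ of $\mathcal P'$ is the intersection of $Y$ with one class of each earlier partition. Lemma A.1 therefore gives $\rho_T(a)\le r^t\le2^h$. Every $u\in V$ is obtained from $T$ by applying a functional to the modes outside $Y$, so $\rho_u(a)\le2^h$ as well.

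**Uniform concentration.** We show that, with probability at least $1-1/n$,

$$\rho_u(G\triangle z)\le2r\,2^{h\Delta}\rho_u(G)\qquad\text{for all }u\in V. \tag{3}$$

Condition on $z$, which we may assume is nonempty. Start with its atoms as blocks, and merge two blocks whenever their total size is at most $h$. This produces blocks $z_1,\dots,z_b$, each of which is a single atom or has at most $h$ elements. At most one block has size at most $h/2$, so $b\le2|Y|/h+1$.

Taking the symmetric difference of a union of atoms with one block multiplies $\rho_u$ by at most $2^h$. For a single atom this follows from Lemma A.1. For a small block, move its binary modes across the cut one at a time, at a factor of at most 2 each.

Write $z_I=\bigcup_{i\in I}z_i$. The sets $z_I$ form a group under $\triangle$. Condition on the coset of this group that contains $G$, and fix a representative $G_0$. Then $G=G_0\triangle z_I$ with $I$ uniform, and $G\triangle z=G_0\triangle z_{[b]\setminus I}$. For $\tau\in\{1,2,4,\dots,2^n\}$, define

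$$U_I=\operatorname{span}\{u\in V:\rho_u(G_0\triangle z_I)\le\tau\},\qquad U'_I=\operatorname{span}\{u\in V:\rho_u(G_0\triangle z_I)\le2^{h\Delta}\tau\}.$$

By the previous paragraph, these spaces satisfy the hypothesis of Lemma B.2. Hence $U_I\subseteq U'_{[b]\setminus I}$ for all $n+1$ values of $\tau$, except with probability at most $2r(n+1)e^{-\ell}=1/n$.

Suppose these inclusions hold. Given $u\ne0$, choose $\tau$ with $\rho_u(G)\le\tau<2\rho_u(G)$. Then $u\in U'_{[b]\setminus I}$. So $u$ is a combination of at most $r$ tensors, each of rank at most $2^{h\Delta}\tau$ across $G\triangle z$. This proves (3).

**Returning to $T$.** Write $T=\sum_{l\le r}A_l\otimes B_l$, where $A_l$ has modes $Y^c$ and $B_l\in V$. The matrix $T_g$ is the sum of the Kronecker products $(A_l)_{g\setminus Y}\otimes(B_l)_G$. By Lemma B.1, the decomposition can be chosen, depending on $g$, so that

$$\sum_l\rho_{A_l}(g\setminus Y)\,\rho_{B_l}(G)\le r^3\rho_T(g).$$

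Since (3) covers all members of $V$, it implies

$$\rho_T(g\triangle z)\le\sum_l\rho_{A_l}(g\setminus Y)\,\rho_{B_l}(G\triangle z)\le2r^4\,2^{h\Delta}\rho_T(g).$$

When (3) fails, we use $\log\rho_T(g\triangle z)\le n$. Taking expectations of logarithms gives (2).

**Summing the errors.** We have $h\Delta=\sqrt{2h\ell(2|Y|+h)}$. By Cauchy–Schwarz, these terms sum to at most $\sqrt{2qh\ell(2n+qh)}$ over the classes of one partition. The other terms in (2) sum to $O(q\log r)=O(qh)$. Thus a uniformly random $g\subseteq[n]$ satisfies

$$\mathbb E\log\rho_T(g)=O\big(t\sqrt{qh\ell(n+qh)}\big).$$

Finally, any fixed $S$ equals $g\triangle(g\triangle S)$, and both $g$ and $g\triangle S$ are uniform. Lemma A.1 gives $\log\rho_T(S)\le4\,\mathbb E\log\rho_T(g)$. □

*Proof of Theorem 3.1.* Let $L=\lceil\log(dk)\rceil$. Suppose that $\rho_{\mathcal W}(S)\ge2^{L^2w}$ for an integer $w\ge1$.

The column space of $\mathcal W_S$ has dimension greater than $(dk)^{Lw-1}$. By Lemma B.3 it shatters $Lw$ modes of $S$. After we apply the corresponding maps, the matricization has $2^{Lw}$ linearly independent rows. Since $2^{Lw}>(dk)^{w-1}$, its row space shatters $w$ modes of $S^c$. Apply these maps too.

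The result is a binary tensor $T$ with $n=(L+1)w\le2Lw$ modes, and one of its cuts has rank $2^w$. The given partitions, restricted to the surviving modes, are still separating, and their classes still have rank at most $r$. Proposition B.4 yields

$$w^2\le C_0^2t^2qh\ell\,(2Lw+qh).$$

So either $w\le qh$ or $w\le3C_0^2t^2qh\ell L$. Here $h=O(t\log r)$, and $\ell=O(\log(rd))$ because $n\le d$. In both cases $w=O(qt^3L\log^2(rd))$.

Take $w=\lfloor L^{-2}\log\rho_{\mathcal W}(S)\rfloor$. If $w=0$, then (1) is immediate. Otherwise the bound above gives (1). □

*Proof of Corollary 3.2.* Partition the variables by their $j$-th digit, for each $j\le t$. These partitions are separating, and every class is an interval in the corresponding order.

For an HMM, an interval is a difference of two prefixes, so it has rank at most $r^2$ by Lemma A.1. For a TMM, it is a union of at most $2\lceil\log d\rceil$ subtrees, so it has rank at most $r^{2\lceil\log d\rceil}$. Theorem 3.1 now bounds the rank of every cut by $\exp(\tilde O(d^{1/t}))$. This bounds the width on every tree. □

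### B.3 Proof of Theorem 4.1

In each tree, repeatedly remove a lowest subtree that contains at least $d/q$ of the remaining variables. Together with what is left at the end, these subtrees divide the tree into vertex-disjoint connected *clusters*. Each cluster contains fewer than $2d/q$ variables, and at most $q$ clusters contain any.

While more than $q^t$ variables are available, two of them share a cluster in every tree. Select such a pair, and discard all variables in its $t$ clusters. Each step discards fewer than $2td/q$ variables. Since $q^t\le d/2$, we obtain $p\ge q/(4t)$ pairs. In each tree, the paths joining these pairs lie in different clusters, so they are vertex-disjoint.

Give the two variables of each pair a common uniform value in $[r]$, independently across pairs, and make all other variables constant. This distribution $\mathcal W$ is an LTM on each tree: the top node of each path is uniform, the other nodes on the path copy their parents, and all remaining nodes are constant.

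Let $S$ contain one variable from each pair. Apart from zero rows and columns, $\mathcal W_S$ is $r^{-p}$ times the identity matrix of order $r^p$. A signed shallow mixture of size $R$ has $\operatorname{rank}\mathcal Z_S\le R$, so the trace norm of $\mathcal W_S-\mathcal Z_S$ is at least $1-R/r^p$. As in [12, Theorem D.1], the entrywise $\ell_1$ norm is at least the trace norm. □

### B.4 Proof of Theorem 5.1

In this subsection tensors may be complex, and $S$ is a uniformly random cut. Let $\|T\|_\sigma$ be the maximum of $|\langle T,\phi\rangle|$ over complex rank-one tensors $\phi$ with $\|\phi\|_2\le1$. Put

$$\Lambda=\frac{\ln(4dk)}{\ln(5/4)}\ge6.$$

**Lemma B.5.** *If $T\in(\mathbb C^k)^{\otimes d}$ and $\|T\|_2\le1$, then $\mathbb E\|T_S\|_{\rm op}\le2\|T\|_\sigma^{1/(2\Lambda)}$.*

*Proof.* Let $a=1/\Lambda$ and $P(T)=\mathbb E\operatorname{tr}[(T_ST_S^*)^2]$. We show by induction on $j\le d$ that unit tensors of order $j$ satisfy

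$$P(T)\le\Big(1+\frac1{2d}\Big)^j\|T\|_\sigma^{2a}. \tag{4}$$

The lemma then follows by rescaling, since $\mathbb E\|T_S\|_{\rm op}\le P(T)^{1/4}$. The case $j=0$ is trivial.

Take a singular value decomposition $T=\sum_b\sqrt{\lambda_b}\,e_b\otimes\chi_b$ along the first mode, with all $\lambda_b>0$. Let $M_b$ be the matricization of $\chi_b$ across a common random cut of the remaining modes. Placing the first mode on either side of the cut gives

$$P(T)=\sum_{b,c}\lambda_b\lambda_cQ_{bc},\qquad Q_{bc}=\tfrac12\mathbb E\big(\|M_b^*M_c\|_2^2+\|M_bM_c^*\|_2^2\big).$$

Here $Q_{bb}=P(\chi_b)$, and $2Q_{bc}\le Q_{bb}+Q_{cc}$ by Cauchy–Schwarz. For $b\ne c$, average over $\zeta\in\{\pm1,\pm\mathrm i\}$ and expand to obtain

$$\mathbb E_\zeta\,P\Big(\frac{\chi_b+\zeta\chi_c}{\sqrt2}\Big)=\frac{Q_{bb}+Q_{cc}+4Q_{bc}}4\ge\frac32Q_{bc}.$$

The unit tensor $\chi_b$ is a contraction of $T$ with a vector of squared norm $1/\lambda_b$. The unit tensor $(\chi_b+\zeta\chi_c)/\sqrt2$ is a contraction with a vector of squared norm at most $1/\min(\lambda_b,\lambda_c)$. Their squared $\sigma$-norms exceed $\|T\|_\sigma^2$ by at most these factors. By induction, $P(T)$ is at most $(1+\frac1{2d})^{j-1}\|T\|_\sigma^{2a}$ times

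$$\sum_b\lambda_b^{2-a}+\frac23\sum_{b\ne c}\lambda_b\lambda_c\min(\lambda_b,\lambda_c)^{-a}. \tag{5}$$

Let $s=\sum_b\lambda_b^2$ and $\tau=1/(4dk)$, so that $\tau^{-a}=5/4$. We bound (5) in three parts.

- Since $\lambda^{1-a}\le(1-a)\lambda+a$, the first sum is at most $s+(1-s)/6$.
- Pairs with $\min(\lambda_b,\lambda_c)\ge\tau$ contribute at most $5(1-s)/6$.
- The other pairs contribute at most $\frac43k\tau^{1-a}\le\frac1{2d}$.

Thus (5) is at most $1+\frac1{2d}$, which proves (4). □

*Proof of Theorem 5.1.* Put $\eta=\epsilon/5$. We regard tensors as functions on $[k]^d$, with products and square roots taken entrywise.

For each $S$, take an Auerbach basis of the row space of $\mathcal W_S$ in the $\ell_1$ norm. This is a basis of unit vectors whose coordinate functionals have norm 1. It gives a decomposition, depending on $S$,

$$\mathcal W=\sum_{u\le N}a_u\otimes b_u,\qquad\|a_u\|_1\le1,\quad\|b_u\|_1\le1, \tag{6}$$

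where $a_u$ has modes $S$ and $b_u$ has modes $S^c$.

**Step 1: covering by product distributions.** Suppose that $U\subseteq[k]^d$ has $\mathcal W(U)\ge\eta$, and let $T=\sqrt{\mathcal W}\,\mathbf 1_U$. By (6), $\sqrt{\mathcal W}\le\sum_u\sqrt{|a_u|}\otimes\sqrt{|b_u|}$. Hence, for every $S$,

$$\eta\le\langle T,\sqrt{\mathcal W}\rangle\le N\|T_S\|_{\rm op}.$$

Lemma B.5 gives $\|T\|_\sigma\ge\beta:=(\eta/2N)^{2\Lambda}$. As $T$ is nonnegative, there is a product distribution $\mu$ with $\sum_U\sqrt{\mathcal W\mu}\ge\beta$.

Let $K=4/\beta^2$. Points with $\mathcal W>K\mu$ contribute at most $\beta/2$ to this sum. By Cauchy–Schwarz, the other points of $U$ have $\mathcal W$-mass at least $1/K$. Remove them from $U$ and repeat, starting from $U=[k]^d$.

We obtain at most $K$ product distributions $\mu_j=\bigotimes_i\mu_{j,i}$ and a set $G$ such that

$$\mathcal W(G^c)<\eta,\qquad\mathcal V:=\mathcal W\,\mathbf 1_G\le K\sum_j\mu_j. \tag{7}$$

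**Step 2: duality.** Define the product distributions $\nu_{jl}=\bigotimes_i\frac12(\mu_{j,i}+\mu_{l,i})$. For a number $M$ to be chosen, let $\mathcal K$ be the convex hull of all tensors $M\sqrt{\nu_{jl}}\,\phi$, where $\phi$ has rank at most one and $\|\phi\|_2\le1$. Let $\delta$ be the $\ell_1$ distance from $\mathcal V$ to $\mathcal K$.

By the minimax theorem, some $H$ with $\|H\|_\infty\le1$ satisfies

$$\delta=\operatorname{Re}\langle H,\mathcal V\rangle-M\max_{j,l}\|H\sqrt{\nu_{jl}}\|_\sigma.$$

Since $\delta\ge0$ and $\|\mathcal V\|_1\le1$, the maximum is at most $1/M$. Also $\|H\sqrt{\nu_{jl}}\|_2\le1$. Using Lemma B.5, we conclude that

$$\delta\le|\langle H,\mathcal V\rangle|,\qquad\mathbb E\|(H\sqrt{\nu_{jl}})_S\|_{\rm op}\le2M^{-1/(2\Lambda)}. \tag{8}$$

**Step 3: localization.** Define

$$D(j,l)=\tfrac12\sum_i\|\sqrt{\mu_{j,i}}-\sqrt{\mu_{l,i}}\|_2^2,\qquad B=\frac{4NK^2}\eta,\qquad\theta=2\ln\frac{4K^3}\eta.$$

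Given $S$, write points as $(y,z)\in[k]^S\times[k]^{S^c}$, and denote marginals by superscripts. Let $j(y)$ maximize $\mu_j^S(y)$, and let $l(z)$ maximize $\mu_l^{S^c}(z)$. Call $(y,z)$ *regular* if

$$\sum_u|a_u(y)|\le B\mu^S_{j(y)}(y),\qquad\sum_u|b_u(z)|\le B\mu^{S^c}_{l(z)}(z),\qquad D(j(y),l(z))\le4\theta.$$

Draw $(y,z)$ from any $\mu_c$. Since $\mu_c^S(y)\le\mu^S_{j(y)}(y)$, the first condition fails with probability at most $N/B$. The same holds for the second.

If the third condition fails, then $D(c,j(y))>\theta$ or $D(c,l(z))>\theta$, because $\sqrt D$ satisfies the triangle inequality. For a fixed $j$ with $D(c,j)>\theta$,

$$\mathbb E_S\Pr[j(y)=j]\le\mathbb E_S\sum_y\sqrt{\mu_c^S(y)\mu_j^S(y)}=\prod_i\frac{1+\langle\sqrt{\mu_{c,i}},\sqrt{\mu_{j,i}}\rangle}2\le e^{-\theta/2},$$

and likewise for $l(z)$. By (7), the expected $\mathcal V$-mass of the irregular points is at most $K^2(2N/B+2Ke^{-\theta/2})=\eta$.

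Let $\mathcal W^{(S)}$ equal $\mathcal W$ on regular points and 0 elsewhere. We have shown that

$$\mathbb E\|\mathcal V-\mathcal W^{(S)}\|_1\le2\eta. \tag{9}$$

Split each term of (6) according to the values of $j(y)$ and $l(z)$. This writes $\mathcal W^{(S)}$ as a sum of tensors $F_{u,j,l}$ with $D(j,l)\le4\theta$. Each has rank at most one across $S$ and satisfies $|F_{u,j,l}|\le B^2\mu_j^S\otimes\mu_l^{S^c}$.

For distributions $\pi,\pi'$ on $[k]$, with the convention $0/0=0$,

$$\sum\frac{\pi^2}{(\pi+\pi')/2}=1+\frac12\sum\frac{(\pi-\pi')^2}{\pi+\pi'}\le1+\|\sqrt\pi-\sqrt{\pi'}\|_2^2.$$

Multiplying over the modes gives $\|F_{u,j,l}/\sqrt{\nu_{jl}}\|_2\le B^2e^{D(j,l)}\le B^2e^{4\theta}$. This quotient also has rank at most one across $S$. Therefore

$$|\langle H,F_{u,j,l}\rangle|\le B^2e^{4\theta}\,\|(H\sqrt{\nu_{jl}})_S\|_{\rm op}.$$

By (8) and (9),

$$\delta\le2\eta+2NK^2B^2e^{4\theta}M^{-1/(2\Lambda)}.$$

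Choose $M$ so that the last term equals $\eta$. Then $\delta\le3\eta$, and $M=K^{O(\Lambda)}=(N/\epsilon)^{O(\Lambda^2)}$.

**Step 4: sparsification.** A point of $\mathcal K$ nearest to $\mathcal V$ has the form $M\sum_{j,l}w_{jl}\sqrt{\nu_{jl}}\,Z_{jl}$. Here the $w_{jl}$ are convex weights, and each $Z_{jl}$ is an average of rank-one tensors of $\ell_2$ norm at most 1.

Sampling $\lceil M^2/\eta^2\rceil$ terms of this average approximates $Z_{jl}$ with mean squared $\ell_2$ error at most $\eta^2/M^2$. Fix samples that achieve this error. Since $\|\sqrt{\nu_{jl}}\,Z\|_1\le\|Z\|_2$, the total $\ell_1$ error introduced is at most $\eta$.

Thus $\mathcal W$ is within $\eta+3\eta+\eta=\epsilon$ of a sum of at most $K^2\lceil M^2/\eta^2\rceil$ complex rank-one tensors. Taking the real part does not increase the error.

Finally, a complex rank-one tensor $\bigotimes_i(u_i+\mathrm iv_i)$, with $u_i,v_i$ real, is the value at $x=\mathrm i$ of

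$$x\mapsto\bigotimes_i\big(u_i+xv_i+c(1+x^2)\mathbf 1\big).$$

This polynomial has degree at most $2d$. For large $c$, its values at real $x$ are positive multiples of rank-one density tensors. Interpolating at $2d+1$ real points and taking real parts therefore gives a signed shallow mixture. Its total size is at most

$$(2d+1)K^2\lceil M^2/\eta^2\rceil=(N/\epsilon)^{O(\log^2(dk))}.\qquad\square$$

## C More Related Works

Lemma B.2 combines the parity and degree-halving trick of Smolensky [19] with the entrywise-product rank argument associated with Haemers' bound [9]. Related polynomials are used for Hamming distance problems in [11]. Lemma B.3 follows the induction of Sauer [17], and closely related statements appear as rank concentration and cone-closed bases in polynomial identity testing [1; 6]. Ranks of sums of Kronecker products are also the subject of [4; 21], which compare a matrix with its partial transpose.

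The quantity $P(T)$ in Lemma B.5 is the acceptance probability of the product test of Harrow and Montanaro [10]. The induction on the first mode follows Soleimanifar and Wright [20], and the dimension-free analysis of the test is completed in [2]. Dimension-free bounds cannot go below $1/2$, whereas our application needs a bound that tends to zero. The passage from such an inverse theorem to a decomposition by duality is standard [7], and the sampling in Step 4 is Maurey's argument [14].

By Nisan's characterization [13], prefix ranks determine the width of a read-once oblivious algebraic branching program. Theorem 3.1 thus shows that real polynomials of polynomial width in the $\lceil\log d/\log\log d\rceil$ digit orders have quasi-polynomial width in every order. Programs of small width in every order are among the classes studied in [15].
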